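# Retention Complexity: Sharp thresholds for queries, learning and computation

Claude

*Autonomous unpublished manuscript*

Ben-Sasson and Saig modeled a guru who keeps a follower's attention by making surprising, correct predictions. The *retention complexity* of a phenomenon is the initial patience a follower needs in order to stay to the end. They asked how it relates to the query complexity of codes, what it costs to learn a retainable phenomenon, and what a computationally bounded guru can do. We answer the three questions for linear spaces.

First, we find the exact threshold linking retention to query complexity. Under their scoring rule, three-query locally testable and locally correctable codes have bounded retention complexity, while with four queries it can be linear in the dimension. To prove this we determine the exact query complexity of sparse random linear codes, which Kaufman and Sudan showed to be constant. For non-integer $t>1$, a random code of length $n$ with about $n^t$ codewords is testable and correctable with $\lceil t\rceil+1$ queries, and with no fewer.

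Second, learning a space of retention complexity $1$ can cost $2^{\Theta(n)}$ followers, even if each has patience $(\frac12-\varepsilon)n$. At patience $\frac{n+1}{2}$ the cost drops to $O(n^2)$.

Third, it is NP-hard to distinguish retention complexity $1$ from $n^{1-\varepsilon}$. When no set of attributes is very profitable, an efficient guru needs only about the square of the optimal patience.

## 1. Introduction

Scheherazade needed more than a good stock of stories. She had to tell them in such an order that on no single morning did the king lose interest. An interactive service is in a similar position. Its questions use up the user's patience, its insights restore it, and the user leaves the first time the balance runs out.

Ben-Sasson and Saig [BS17] made this precise in their Collaborative Discovery model. They showed that Walsh-Hadamard codes need constant patience and random LDPC codes need linear patience, and noticed that both answers match the query complexity of testing the code. Their paper ends with three questions, on learning, on computation, and on whether this match is a general law.

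The main contribution of this paper is the law itself. Query complexity determines how large the *reward* for a correct prediction must be for bounded patience to be guaranteed. Proving that the law is sharp requires analyzing linearity tests on random sets that are almost as sparse as the existence of the tests allows.

**Roadmap** Section 1.1 recalls the model. Sections 1.2, 1.3 and 1.4 state the results on query complexity, learning and computation. Section 1.5 reviews earlier work, and Section 1.6 lists what remains open.

### 1.1. The model

Let $U\subseteq\mathbb F_2^n$ be a linear space in which no coordinate is identically zero. A follower has a uniformly random type in $U$ and a retention parameter that starts at $r_0$. In each round the guru picks an undisclosed coordinate and announces a distribution $P$ on $\{0,1\}$. The value $x$ is then disclosed, and the retention parameter changes by
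$$\lambda\log_2\big(2P(x)\big)-1 .$$
The follower leaves once the parameter is negative. He is *lost* unless it stays non-negative through all $n$ rounds.

Here $\lambda>1$ is a constant. The case $\lambda=2$ is the rule $\mathcal S_{\rm bin}$ of [BS17, Section 4], with a guru of unbounded memory span and a follower of memory span zero.

Let $v_1,\dots,v_n$ be the columns of a generator matrix of $U$, and let $\operatorname{rk}(S)$ be the rank of $\{v_i:i\in S\}$. A coordinate is *determined* if its column is spanned by those disclosed before it. A truthful guru who knows $U$ gains $\lambda-1$ on a determined coordinate and loses $1$ on any other. As in [BS17, Lemma 4.1], retention complexity therefore takes the following form.

**Definition 1.1** (Deficit and Retention Complexity)**.** *The* deficit *of $S\subseteq[n]$ is*
$$f_\lambda(S)=|S|-\lambda\big(|S|-\operatorname{rk}(S)\big).$$
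*The* retention complexity $r_\lambda(U)$ *is the minimum, over orderings of $[n]$, of the largest deficit of a prefix. We write $f=f_2$ and $r=r_2$.*

Disclosing a basis first shows that $r_\lambda(U)\le\dim U$.

### 1.2. Retention complexity and query complexity

We use the standard normal forms for testers [BHR05] and correctors [KT00, GKST06] of linear codes. Write $v(T)=\sum_{j\in T}v_j$, and let $\operatorname{dist}$ be relative Hamming distance.

**Definition 1.2** (Testable and Correctable Codes)**.** *$U$ is* $(q,\kappa)$-testable *if there is a distribution on words $w\in U^\perp$ of weight at most $q$ such that $\Pr_w[\langle w,y\rangle=1]\ge\kappa\operatorname{dist}(y,U)$ for all $y\in\mathbb F_2^n$, where $\kappa>0$. It is* $(q,\delta)$-correctable *if each $i\in[n]$ has at least $\delta n$ disjoint* recovery sets*, that is, sets $T\subseteq[n]\setminus\{i\}$ with $|T|\le q$ and $v(T)=v_i$.*

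Question 3 of [BS17] asks whether such codes have retention complexity bounded independently of $n$. The answer turns on the same threshold for both notions.

**Theorem 1.1** (Query Threshold)**.** *Fix an integer $q\ge3$ and a real $\lambda>1$.*

1. *Suppose $q\le\lambda+1$. Every $(q,\kappa)$-testable code of minimum distance at least $3$ has $r_\lambda\le q-1$. Every $(q,\delta)$-correctable code of length $n\ge n_0(q,\delta)$ has $r_\lambda\le q+3/\delta$.*
2. *Suppose $q>\lambda+1$. There are $\kappa,\delta,c>0$ and codes $U$ of unbounded dimension and relative distance at least $1/3$ that are $(q,\kappa)$-testable and $(q,\delta)$-correctable, and have $r_\lambda(U)\ge c\dim U$.*

For $\mathcal S_{\rm bin}$ the answer is thus yes with three queries and no with four. The upper bound $2$ for Walsh-Hadamard codes is a special case of part 1.

#### 1.2.1. Sparse random codes

The codes in part 2 are random, and the argument cannot afford a single spare query. It rests on the following theorem, which does not involve retention.

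**Theorem 1.2** (Query Complexity of Sparse Random Codes)**.** *Fix a non-integer $t>1$ and let $q=\lceil t\rceil+1$. Let $U$ be generated by a uniformly random binary matrix with $n$ columns and $k=\lfloor t\log_2n\rfloor$ rows. There are $\kappa,\delta>0$, depending only on $t$, such that with probability $1-o(1)$ the code $U$ is $(q,\kappa)$-testable and $(q,\delta)$-correctable. For all fixed $\kappa',\delta'>0$, with probability $1-o(1)$ it is neither $(q-1,\kappa')$-testable nor $(q-1,\delta')$-correctable.*

The difficulty is that $U^\perp$ has only about $n^{q-t}<n^2$ words of weight $q$. The usual Fourier analysis counts them through a $q$-th moment, and for $q<2t$ the noise in that moment exceeds the count. We instead use a union bound to pass from a $q$-query test to an agreement test on $2(q-1)$ coordinates. We analyze the latter with a restricted isometry theorem from compressed sensing.

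### 1.3. Learning an unknown space

Now let $\lambda=2$, and let $U$ be unknown to the guru. Followers with independent types arrive one after another. The guru may be adaptive, randomized and computationally unbounded, and she need not be truthful. Question 1 of [BS17] asks how many followers she must lose, for instance when $r_0=2r(U)$.

**Theorem 1.3** (Cost of Learning)**.**

1. *There is a guru who, whenever $r_0\ge r(U)$, loses at most $3n2^n$ followers with probability at least $1-2^{-n}$.*
2. *There is a guru who, whenever $r_0\ge\dim U$, loses at most $3n^2$ followers with probability at least $1-2^{-n}$.*
3. *For every $\varepsilon\in(0,\frac12)$ there is $c>0$ such that the following holds for large $n$ and $r_0\le(\frac12-\varepsilon)n$. For every guru there is a space $U$ with $r(U)=1$ on which she loses all of the first $2^{cn}$ followers, with probability at least $1-2^{-cn}$.*

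Since $f([n])=2\dim U-n$, a space with $r(U)=1$ has dimension at most $(n+1)/2$. So parts 2 and 3 locate a sharp transition at $r_0\approx n/2$. Note that $\dim U$ is the VC dimension of $U$ as a class of functions on $[n]$. In the worst case, it is this dimension that gives the patience needed for efficient learning.

### 1.4. Computationally bounded gurus

Question 2 of [BS17] concerns the complexity of choosing the next attribute. For a linear space the marginals are easy to compute, but the ordering is hard to find.

**Theorem 1.4** (Inapproximability)**.** *For every $\varepsilon\in(0,1)$ it is NP-hard, given a generator matrix of $U\subseteq\mathbb F_2^n$, to distinguish $r(U)=1$ from $r(U)\ge n^{1-\varepsilon}$.*

The hard spaces in Theorems 1.3 and 1.4 let the guru earn a large credit early and spend it later. Define the *surplus* $\operatorname{sur}(U)=-\min_Sf(S)\ge0$. For example, the surplus is zero when $U^\perp\subseteq U$, because the dual words supported in $S$ then form a space of dimension at most $|S|/2$. The computational hardness depends on a large surplus.

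**Theorem 1.5** (Efficient Gurus)**.** *A randomized polynomial-time algorithm, given a generator matrix of $U$, finds with high probability an ordering whose prefixes all have deficit $O\big((r(U)+\operatorname{sur}(U))^2\log^2n\big)$.*

### 1.5. Related work

Kaufman and Sudan [KS07], building on Kaufman and Litsyn [KL05], proved that random linear codes with $n^t$ codewords are locally testable and correctable with a number of queries depending only on $t$. Kopparty and Saraf [KS10] extended this to high error rates. We know of no earlier determination of the exact number.

The density threshold behind Theorem 1.2 is the one that arises for linear equations in the sparse random theorems of Conlon and Gowers [CG16] and Schacht [Sch16]. We do not use those theorems, and our soundness bound holds down to a single error. The Fourier step follows the pattern of [BCH+96]. The union bound over labelings of a small set goes back to [GGR98].

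For some large constant $q$, high-rate locally testable codes [DEL+22] already have linear retention complexity, since $r(U)\ge2\dim U-n$. This does not locate the threshold, and it says nothing about correctable codes. Our upper bound for correctable codes explores recovery sets in the spirit of Woodruff [Woo12].

The deficit is a submodular function. Svitkina and Fleischer [SF11] approximate submodular sparsest and balanced cuts within a factor $O(\sqrt{n/\log n})$, by adding random signs and minimizing. Theorem 1.5 applies their idea to a small sample, as Feige and Mahdian [FM06] use a sample to find graph separators. The sample is justified by a short encoding of low-value sets, close to that of Oum and Sokołowski [OS26] for symmetric functions. Abboud and Schwartz [AS26] recurse on cuts of the whole ground set, as we do, for a min-sum objective.

### 1.6. Discussion of main contributions and future directions

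Local structure guarantees bounded retention complexity exactly when $q\le\lambda+1$. Bounded retention complexity by itself makes neither learning nor planning feasible. Three questions remain.

1. The codes in Theorem 1.1(2) have dimension $\Theta(\log n)$. Can a four-query testable code with constant soundness and relative distance have $r(U)=\Omega(n)$?
2. Can the term $3/\delta$ in Theorem 1.1(1) be replaced by a constant depending only on $q$? This resembles the Brown–Erdős–Sós problem [BES73].
3. Can the gap in Theorem 1.4 be widened to $1$ versus $\Omega(n)$?

## 2. Sparse Random Codes

This section proves Theorem 1.2.

### 2.1. Preliminaries and Notations

Put $h=\lceil t\rceil=q-1\ge2$ and $N=2^k=\Theta(n^t)$, so that $h-1<t<h$. Implied constants depend only on $t$, and "w.h.p." means with probability $1-o(1)$.

The columns $v_i$ are independent and uniform in $\mathbb F_2^k$. The codewords are $(\ell(v_i))_{i\in[n]}$ for linear functions $\ell$. By Hoeffding's inequality and union bounds, w.h.p. no column is zero and every $\ell\ne0$ gives a word of weight at least $n/3$. For a word $y$, write $y(T)=\sum_{j\in T}y_j$.

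A *block* is a fixed set $F$ of $m$ coordinates, where $n/k^3\le m\le n$. For a given block, let $\mathcal T_j(x)$ be the family of $j$-subsets $T\subseteq F$ with $v(T)=x$. Put
$$M=\binom mh,\qquad \Delta=M/N=n^{h-t-o(1)} .$$
The following claim is proved in Appendix A.

**Claim 2.1** (Regularity)**.** *There is a constant $B$ such that w.h.p. a given block satisfies, for all $x\in\mathbb F_2^k$,*
$$|\mathcal T_j(x)|\le B\quad(1\le j<h),\qquad \Delta/2\le|\mathcal T_h(x)|\le2\Delta .$$

We also need the upper half of the restricted isometry property of randomly sampled characters.

**Theorem 2.1** ([RV08], in the form of [FR13, Theorem 12.31])**.** *There is an absolute constant $C$ with the following property. Let $0<\eta<1$ and $m\ge C\eta^{-2}s\ln^4N$, and let $v_1,\dots,v_m$ be independent and uniform in $\mathbb F_2^k$. With probability $1-o(1)$ as $N\to\infty$, for every set $\Lambda$ of at most $s$ characters of $\mathbb F_2^k$, the matrix $\big(\chi(v_a)/\sqrt m\big)_{a\in[m],\chi\in\Lambda}$ has squared operator norm at most $1+\eta$.*

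Proof outline:

1. If $h$-subsets of a block with equal sums usually have equal parities, then the word is nearly affine on that block (Lemma 2.1).
2. A coordinate outside the block checks this agreement at the price of one more query (Lemma 2.2).
3. Recovery sets are found greedily (Lemma 2.3).
4. We remove the constant term of the affine function, and count short dual words for the lower bound.

### 2.2. Agreement Inside a Block

Fix a block $F$. For $y\in\mathbb F_2^F$ and $b\in\mathbb F_2$, let $A_b(x)$ be the number of $T\in\mathcal T_h(x)$ with $y(T)=b$. Define
$$\varepsilon(y)=\frac1M\sum_x\min\{A_0(x),A_1(x)\}.$$
Let $\rho(y)$ be the relative distance from $y$ to the nearest *affine word* $(\ell(v_a)+c)_{a\in F}$. Adding an affine word to $y$ either keeps or swaps each pair $A_0(x),A_1(x)$. So it changes neither $\varepsilon$ nor $\rho$.

**Lemma 2.1.** *W.h.p., $\varepsilon(y)\ge\rho(y)/2$ for all $y\in\mathbb F_2^F$.*

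*Proof.* Assume the conclusion of Claim 2.1, and that of Theorem 2.1 with $\eta=1/k$ and $s=\lfloor m/k^7\rfloor$. We prove two bounds on $\varepsilon=\varepsilon(y)$ in terms of $\rho=\rho(y)$.

*Large distances.* For a character $\chi$ put $\hat y(\chi)=\frac1m\sum_{a\in F}(-1)^{y_a}\chi(v_a)$. List the numbers $|\hat y(\chi)|$ as $\mu_1\ge\mu_2\ge\cdots$, so that $\mu_1=1-2\rho\le 1$. Theorem 2.1, applied to the transposed matrix, gives $\sum_{j\le s}\mu_j^2\le1+\eta$. In particular $\mu_j^2\le2/s$ for $j\ge s$. Since $h\ge2$ and $N(2/s)^h=n^{t-h+o(1)}$,
$$\sum_\chi\hat y(\chi)^{2h}\le(1+\eta)\mu_1^{2h-2}+N(2/s)^h\le\mu_1^2+o(1).\tag{2.1}$$

Let $H(x)\in\{\pm1\}$ be the majority value of $(-1)^{y(T)}$ over $T\in\mathcal T_h(x)$. Expand $H=\sum_\chi\hat H(\chi)\chi$, where $\sum_\chi\hat H(\chi)^2=1$. Independent uniform $a_1,\dots,a_h\in F$ are distinct with probability $1-o(1)$. Hence
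$$1-2\varepsilon-o(1)\le\mathbb E\Big[H(v_{a_1}+\dots+v_{a_h})\prod_{i}(-1)^{y_{a_i}}\Big]=\sum_\chi\hat H(\chi)\hat y(\chi)^h\le\mu_1+o(1),$$
by Cauchy–Schwarz and (2.1). Thus, uniformly in $y$,
$$\varepsilon\ge\rho-o(1).\tag{2.2}$$

*Small distances.* Suppose $\rho\le1/(2h)$. After adding an affine word, $y$ is the indicator of a set $Z$ of size $\rho m$. Counting the sets that meet $Z$ exactly once gives
$$\sum_xA_1(x)\ge h\rho\big(1-(h-1)\rho\big)M\ge\rho M.\tag{2.3}$$

Let $K(z)$ count the pairs $(T,T')$ of $(h-1)$-subsets of $F$ with $v(T)+v(T')=z$. The pairs whose symmetric difference has size $2j$ number $O(m^{h-1-j}|\mathcal T_{2j}(z)|)$. There are three cases.

- If $h\le2j\le2h-2$, then $|\mathcal T_{2j}(z)|\le2\Delta m^{2j-h}$, which gives $O(\Delta m^{h-2})$ pairs.
- If $0<2j<h$, then $|\mathcal T_{2j}(z)|\le B$, which gives $O(m^{h-2})$ pairs.
- The case $j=0$ occurs only for $z=0$, and gives at most $m^{h-1}$ pairs.

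We have $A_1(x)\le\sum_{a\in Z}|\mathcal T_{h-1}(x+v_a)|$. Also, at most $B|Z|$ pairs $(a,b)\in Z^2$ have $v_a=v_b$. Therefore
$$\sum_xA_1(x)^2\le\sum_{a,b\in Z}K(v_a+v_b)=O(\rho^2\Delta+\rho)\,M.\tag{2.4}$$
Now $\min\{A_0,A_1\}\ge A_0A_1/(A_0+A_1)\ge A_1-2A_1^2/\Delta$. Summing over $x$ and using (2.3) and (2.4) gives $\varepsilon\ge\rho-O(\rho^2+\rho/\Delta)$.

This proves the lemma for $\rho$ below a small constant, and (2.2) proves it for larger $\rho$. □

### 2.3. From Agreement to a $q$-Query Test

Let $F$ be a block of size $m=\lfloor n/k^2\rfloor$ and let $D=[n]\setminus F$. The *$F$-test* picks a uniform $d\in D$ and a uniform $T\in\mathcal T_h(v_d)$. It accepts if $y_d=y(T)$, so it checks a dual word of weight $q$. Let $\operatorname{rej}_F(y)$ be its rejection probability.

**Lemma 2.2.** *W.h.p., for every $y\in\mathbb F_2^n$ there are $u\in U$ and $c\in\mathbb F_2$ such that*
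$$\operatorname{dist}\big(y,\;u+c\mathbf 1_F+hc\mathbf 1_D\big)\le(32h+1)\operatorname{rej}_F(y).$$

*Proof.* Fix columns on $F$ that satisfy Claim 2.1 and Lemma 2.1. The words $u+c\mathbf 1_F+hc\mathbf 1_D$ always pass the test. After subtracting one of them, we may assume that $y|_F$ is the indicator of a set $Z$ of size $\rho m$, where $\rho=\rho(y|_F)$. It remains to bound the weight of $y$.

The following functions take values in $[0,1]$ and depend on $y$ only through $Z$:
$$\alpha(x)=\frac{\min\{A_0(x),A_1(x)\}}{|\mathcal T_h(x)|},\qquad\beta(x)=\frac{A_1(x)}{|\mathcal T_h(x)|}.$$
For uniform $x$ we have $\mathbb E\alpha\ge\varepsilon(y|_F)/2\ge\rho/4$. We also have $\mathbb E\beta\le2h\rho$, because $\sum_xA_1(x)\le h\rho M$.

The columns on $D$ are independent of those on $F$, and $\rho|D|\ge(k^2-1)|Z|$. By Chernoff's bound,
$$\frac1{|D|}\sum_{d\in D}\alpha(v_d)\ge\rho/8,\qquad\frac1{|D|}\sum_{d\in D}\beta(v_d)\le4h\rho\tag{2.5}$$
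except with probability $2e^{-\Omega(k^2|Z|)}$. There are at most $n^j=e^{O(kj)}$ sets of size $j$, and (2.5) is trivial for $Z=\emptyset$. So w.h.p. (2.5) holds for all the relevant sets $Z$ at once.

Whatever the value of $y_d$, the test rejects at $d$ with probability at least $\alpha(v_d)$. Hence $\rho\le8\operatorname{rej}_F(y)$. If $y_d=1$, it rejects at $d$ with probability $1-\beta(v_d)$. Hence the relative weight of $y$ on $D$ is at most $\operatorname{rej}_F(y)+4h\rho$. The two bounds give the lemma. □

### 2.4. Local Correction

**Lemma 2.3.** *W.h.p., every $x\in\mathbb F_2^k$ has $\Omega(n)$ disjoint $q$-sets $T$ with $v(T)=x$.*

*Proof.* Take disjoint sets $F_1,\dots,F_q$ of size $m=\lfloor n/q\rfloor$. Let $X$ count the ordered pairs of tuples in $F_1\times\dots\times F_h$ with equal column sums. Always $X\ge m^{2h}/N$, and $\mathbb EX\le m^{2h}/N+m^h$. Since $N=o(m^h)$, Markov's inequality gives $X\le2m^{2h}/N$ w.h.p.

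Fix such columns. By Cauchy–Schwarz, any subsets of $F_1,\dots,F_h$ of size at least $m/2$ each produce at least $(m/2)^{2h}/X\ge2^{-2h-1}N$ distinct sums.

Fix $x$ and expose $\lfloor m/2\rfloor$ columns $v_d$, $d\in F_q$, one at a time. Whenever $x+v_d$ is the sum of a tuple of unused coordinates, form a set $T$ from $d$ and that tuple. Each step succeeds with conditional probability at least $2^{-2h-1}$. So there are $\Omega(n)$ successes except with probability $e^{-\Omega(n)}$. A union bound over $x$ finishes the proof. □

### 2.5. Concluding the Proof

For odd $h$, the all-ones word $\mathbf 1$ passes the $F$-test. The following claim, proved in Appendix A, deals with it.

**Claim 2.2.** *Let $h$ be odd. There is a constant $\eta>0$ such that w.h.p. some distribution on dual words of weight at most $q$ rejects, with probability at least $\eta$, every word within distance $\eta$ of $U+\mathbf 1$.*

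*Proof of Theorem 1.2.* Correctability follows from Lemma 2.3 with $x=v_i$, after discarding the at most one set that contains $i$.

Suppose $h$ is odd. Run the $F$-test or the test of Claim 2.2, each with probability $\frac12$. Lemma 2.2 gives a word $z=u+c\mathbf 1$ with $\operatorname{dist}(y,z)=O(\operatorname{rej}_F(y))$. If $c=0$, this is the required bound. If $c=1$, then $y$ is rejected with constant probability: by Claim 2.2 if $\operatorname{dist}(y,z)\le\eta$, and by the $F$-test otherwise.

Suppose $h$ is even. Run the $F$-test or the $F'$-test, for two disjoint blocks of size $m=\lfloor n/k^2\rfloor$, each with probability $\frac12$. Let $p$ be the rejection probability. Then $y$ is $O(p)$-close to words $z=u+c\mathbf 1_F$ and $z'=u'+c'\mathbf 1_{F'}$. If $c=0$ we are done.

If $c=1$, then $\operatorname{dist}(z,z')\ge m/n$. Indeed, for $u=u'$ the two words differ on all of $F$, and for $u\ne u'$ their distance is at least $1/3-2m/n$. Thus $m/n=O(p)$, and $\operatorname{dist}(y,u)\le\operatorname{dist}(y,z)+m/n=O(p)$.

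For the lower bounds, note that the expected number of nonzero dual words of weight at most $j$ is $O(n^{j-t})$. A tester with $h$ queries rejects every non-codeword with positive probability, so dual words of weight at most $h$ must span $U^\perp$. This takes $n-k$ words, but w.h.p. there are only $o(n)$. An $(h,\delta')$-correctable code has at least $\delta'n^2/q$ dual words of weight at most $h+1$, but w.h.p. there are only $o(n^2)$. □

## 3. The Query Threshold

This section proves Theorem 1.1.

**Preliminaries** A *$q$-hypertree* is a hypergraph built from one vertex by repeatedly adding an edge with one old vertex and $q-1$ new ones. It has fewer edges than vertices.

Any $j\ge1$ of its edges cover at least $j(q-1)+1$ vertices, with $jq$ incidences. So at least $j(q-2)+2$ vertices are covered exactly once. For $q\ge3$, a sum modulo $2$ of two or more distinct edges therefore has more than $q$ elements.

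A set $T$ is a *relation modulo $S$* if $v(T)$ lies in the span of the columns of $S$.

### 3.1. Few Queries are Easy to Retain

**Lemma 3.1.** *Let $3\le q\le\lambda+1$. Let $\mathcal G$ be a connected hypergraph on a set $W$ disjoint from $S$, whose edges are distinct nonempty relations modulo $S$ of size at most $q$. Then $W$ can be disclosed after $S$ with deficit never above $f_\lambda(S)+q-1$. Moreover, $f_\lambda(S\cup W)\le f_\lambda(S)$ unless $\mathcal G$ is a $q$-hypertree.*

*Proof.* Disclose one vertex, at a cost of at most $1$. Then repeatedly choose a partly disclosed edge and disclose its $b\le q-1$ remaining vertices. The last of these is determined. So the step changes the deficit by at most $b-\lambda\le b-(q-1)\le0$, and raises it temporarily by at most $q-2$. This proves the first assertion.

The final deficit is at most $f_\lambda(S)$ if some step has $b<q-1$. The same holds if some vertex is determined without being the last of a step.

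Otherwise, the chosen edges form a $q$-hypertree on $W$, and their number equals the number of determined vertices. That number is the dimension of the space of relations modulo $S$ inside $W$. The chosen edges are linearly independent, so they span this space. Every edge of $\mathcal G$ is thus a sum of chosen edges. Having size at most $q$, it is itself a chosen edge. □

*Proof of Theorem 1.1(1).* Let $U$ be testable. The supports of its nonzero dual words of weight at most $q$ form a hypergraph on $[n]$, and these words span $U^\perp$.

No component is a $q$-hypertree. An isolated vertex would give a codeword of weight $1$. Two new vertices of the last edge of a hypertree would give a codeword of weight $2$. Applying Lemma 3.1 to each component in turn gives $r_\lambda(U)\le q-1$.

Now let $U$ be $(q,\delta)$-correctable, and put $a=\lceil3/\delta\rceil$. Sample each coordinate with probability $p=1/(4a)$. A given column lies outside the span of the sample with probability at most $(1-p^q)^{\delta n}$. Hence, for large $n$,
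$$\dim U\le n\big(p+(1-p^q)^{\delta n}\big)\le n/(2a).\tag{3.1}$$

If $\dim U<a$, then $r_\lambda(U)<a$ and we are done. Otherwise disclose a set $I$ of $a$ independent coordinates. Consider the hypergraph on $[n]\setminus I$ formed by those recovery sets of members of $I$ that avoid $I$.

Its edges are nonempty relations modulo $I$. They are distinct, because the columns of $I$ are distinct. There are at least $a(\delta n-a)\ge2n$ of them for large $n$, and each vertex lies in at most $a$. The hypertree components contain fewer than $n$ edges. So the other components contain at least $n$ edges, and hence at least $n/a$ vertices.

Disclose those components by Lemma 3.1. The deficit stays at most $a+q-1\le q+3/\delta$. Every later prefix has deficit at most $\lambda\dim U-(\lambda-1)n/a$, which is non-positive by (3.1) and $\lambda\ge2$. □

### 3.2. One More Query is Hard to Retain

*Proof of Theorem 1.1(2).* Choose $t$ with $\max\{\lambda,q-2\}<t<q-1$, and take the random code of Theorem 1.2. W.h.p. it has dimension $k$, no zero coordinate and relative distance at least $1/3$, and it is testable and correctable with $q$ queries.

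Choose $\theta\in(1/t,1/\lambda)$, and then $\gamma>0$ with $\theta(1-\gamma)>1/t$. Put $s=\lfloor\gamma k\rfloor$. Within a fixed set of $s$ columns, each lies in the span of the earlier ones with conditional probability at most $2^{s-k}$. So the probability that some $s$-set $S$ has $|S|-\operatorname{rk}(S)\ge\theta s$ is at most
$$n^s\,2^s\,2^{(s-k)\theta s}\le2^{s\left(k/t-\theta(1-\gamma)k+O(1)\right)}=o(1).$$
Thus w.h.p. every $s$-set has deficit at least $(1-\lambda\theta)s=\Omega(k)$. Every ordering has a prefix of size $s$. □

## 4. Learning

This section proves Theorem 1.3. From here on, $\lambda=2$.

**Preliminaries** A space of dimension at most $n$ has fewer than $2^n$ hyperplanes. So $3n$ uniform samples span it except with probability $2^{-2n}$. If the guru can ask $3n$ followers about a set $S$, she therefore learns the projection $U|_S$. Note that a follower answers the question that makes him leave.

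### 4.1. Upper Bounds

*Proof of parts 1 and 2.* Call $S$ *safe* if it has an ordering whose prefixes all have deficit at most $r_0$. Once the guru knows $U|_S$ for a safe set $S$, she can lead a follower through $S$ and then ask one more coordinate $j$. So $3n$ followers reveal $U|_{S\cup\{j\}}$.

Proceeding by increasing size, she learns the projection to every safe set, sampling each of the $2^n$ sets at most once. If $r_0\ge r(U)$, then $[n]$ is safe. She thus learns $U$ and loses nobody afterwards.

If $r_0\ge\dim U$, every independent set is safe. The guru builds a basis $I$ greedily, learning $U|_{I\cup\{j\}}$ for each $j$ in turn. After $3n^2$ followers she can express every coordinate in terms of the basis. In both cases the error probability is at most $2^{-n}$. □

### 4.2. Hidden Orderings are Hard to Learn

Let $g=\lceil\varepsilon n/2\rceil$, $m=n-g$ and $s=\lfloor m/2\rfloor$. Fix nested spaces $V_0\subset V_1\subset\dots\subset V_n$ with $\dim V_j=j$. For $i\in[m]$, choose independently a uniform vector
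$$w_i\in V_{d(i)},\qquad d(i)=\lfloor(g+i-1)/2\rfloor .$$
The first $g$ columns of $U$ all equal one vector outside $V_n$. The other $m$ columns, called *hidden*, are $w_1,\dots,w_m$ in uniformly random order.

Disclose the $g$ equal columns and then $w_1,w_2,\dots$. The deficit after $w_i$ is at most $2(1+d(i))-g-i\le1$. Except with probability $2^{-\Omega(n)}$ no column is zero, and then $r(U)=1$. In this subsection, implied constants depend on $\varepsilon$.

**Lemma 4.1.** *A fixed set of at most $s$ hidden coordinates has independent columns, except with probability $2^{-\Omega(n)}$.*

*Proof.* Its columns are $w_{i_1},w_{i_2},\dots$, where $i_1<i_2<\cdots$ is a uniform subset of $[m]$ of a given size at most $m/2$. Apply Hoeffding's inequality for sampling without replacement. Except with probability $2^{-\Omega(n)}$, each interval $[i]$ contains at most $i/2+g/4$ of these indices.

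In that case $d(i_j)\ge j-1+g/4$ for all $j$. So $w_{i_j}$ lies in the span of its $j-1$ predecessors with probability at most $2^{-g/4}$. Sum over $j$. □

*Proof of part 3.* Consider an *ideal* experiment in which the first $g$ coordinates of each follower equal one uniform bit, and the hidden ones are independent uniform bits. This experiment does not depend on $U$.

For a given follower, let $\Pi$ be the product of $2P(x)$ over his first $s$ hidden questions, with $\Pi=0$ if he answers fewer. Each factor has conditional mean $1$, so $\mathbb E\Pi\le1$. After the $s$-th hidden question his retention parameter is at most $r_0+g+2\log_2\Pi-s$. Since $s-r_0-g\ge\varepsilon n/4-O(1)$, Markov's inequality shows that he survives this question with probability $2^{-\Omega(n)}$.

In the real experiment, a coordinate that is not determined is answered by a fresh uniform bit. So the two experiments can be coupled to agree until some follower is asked a dependent set of hidden coordinates.

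In the ideal experiment, a follower's first $s$ or fewer hidden questions are chosen independently of $U$. By Lemma 4.1 their columns are dependent with probability $2^{-\Omega(n)}$.

Take a union bound over $2^{cn}$ followers, for small $c$. Except with probability $2^{-cn}$, the space $U$ has no zero column, the experiments agree, and all these followers are lost. Averaging over $U$ gives the required space. □

## 5. Computation

This section proves Theorems 1.4 and 1.5.

### 5.1. Retention Complexity is Hard to Approximate

*Proof of Theorem 1.4.* Vardy [Var97] proved that it is NP-hard to decide whether a nonzero linear code $C_0\subseteq\mathbb F_2^\ell$ has minimum distance at most a given $d<\ell$. We may assume that $\ell$ is large. Put
$$L=\ell^{\lceil4/\varepsilon\rceil},\qquad M=2\ell L,\qquad K=\ell^2 .$$
Let $C$ consist of the $\ell\times M$ arrays over $\mathbb F_{2^K}$ whose rows lie in a fixed Reed–Solomon code of length $M$ and dimension $L$, and whose columns lie in the $\mathbb F_{2^K}$-span of $C_0$. That span has the same minimum distance as $C_0$. Write each of the $\ell M$ cells as $K$ bits, and let $C^\perp$ be the binary dual.

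A word of $U$ consists of $dM+2$ copies of a free bit and, for each cell $i$, a *star*
$$u_i,\quad a_{i1},\ a_{i1}+u_i,\quad\dots,\quad a_{iK},\ a_{iK}+u_i .$$
Here the bits $u_i$ are free and $a$ ranges over $C^\perp$. No coordinate is identically zero, since no nonzero array of $C$ is supported on one cell. The length is $n=O(\ell^4L)$, so $n^{1-\varepsilon}\le\ell L$.

The copies together have deficit $-dM$. Disclosing a star in the order shown raises the deficit by at most $1$ overall, and by at most $2$ temporarily.

*Distance at most $d$.* Choose $d$ rows containing the support of a nonzero word of $C_0$. Disclose the copies and then the $dM$ stars in these rows. The deficit never exceeds $1$.

These rows support a subcode of $C$ of binary dimension at least $LK$, which lowers the rank by at least $LK$. So the deficit is now at most $-2LK=-\ell M$. The remaining stars cannot raise it above $1$. Hence $r(U)=1$.

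*Distance at least $d+1$.* A nonzero array of $C$ has at least $(d+1)(M-L+1)>dM+\ell L$ nonzero cells. So on any $dM+\ell L$ stars the bits $u_i,a_{ij}$ are independent, and deficits add.

Consider a nonempty part of one such star, with $p$ complete pairs and $z$ half pairs. If it contains $u_i$, its deficit is $z+1$. If not, its deficit is $z+2$ when $p>0$, and $z$ when $p=0$. In each case this is at least $1$.

The copies contribute at least $-dM$. So in any ordering, the first prefix meeting $dM+\ell L$ stars has deficit at least $\ell L\ge n^{1-\varepsilon}$. □

### 5.2. Small Surplus Allows Efficient Ordering

**Preliminaries** Submodular functions can be minimized in polynomial time [GLS81]. So we can compute $\operatorname{sur}(U)$. The function $\varphi=f+\operatorname{sur}(U)$ is submodular, integer-valued and non-negative, and some ordering has all prefix values at most $w=r(U)+\operatorname{sur}(U)$. We use no other property of $\varphi$.

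For a probability measure $\mu$ on $[n]$, put $\operatorname{bal}_\mu(Z)=\min\{\mu(Z),1-\mu(Z)\}$. We write $\operatorname{bal}_W$ when $\mu$ is uniform on $W$.

**Lemma 5.1** (Short Encodings)**.** *For each $j\ge0$ there is a family $\mathcal C_j$ of at most $3(n+1)^{2j+1}$ sets of value $j$ with the following property. Given $\mu$ and a set $Z$ with $\varphi(Z)=j$, one can find in polynomial time $C\in\mathcal C_j$ with $\operatorname{bal}_\mu(C)\ge\frac23\operatorname{bal}_\mu(Z)$.*

*Proof.* For disjoint $X,Y$, let $\varphi^*(X,Y)$ be the minimum of $\varphi$ over sets containing $X$ and avoiding $Y$. It is monotone and submodular in each argument. A monotone submodular function with values in $\{0,\dots,j\}$ attains its maximum on a greedily chosen set of at most $j$ elements.

Apply this to $X\mapsto\varphi^*(X,[n]\setminus Z)$, and then to $Y\mapsto\varphi^*(X,Y)$ on subsets of $[n]\setminus Z$. We get $X\subseteq Z$ and $Y\subseteq[n]\setminus Z$, each of size at most $j$, with $\varphi^*(X,Y)=j$.

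The minimizers defining $\varphi^*(X,Y)$ include $Z$, and are closed under union and intersection. Let $Z_-$ and $Z_+$ be the least and the greatest. For $i\in Z_+\setminus Z_-$, let $D_i$ be the least minimizer containing $i$, and $D_i'$ the greatest avoiding $i$.

Group the indices with equal $D_i$ into *atoms*. Every minimizer contains or avoids each atom. Adding the atoms to $Z_-$ in order of $|D_i|$, with ties broken by least index, gives a chain of minimizers ending at $Z_+$. This chain and the sets $D_i,D_i'$ make up at most $3n+1$ sets, which depend only on $(X,Y)$ and are computable in polynomial time. Let $\mathcal C_j$ collect them over all such pairs $(X,Y)$.

Put $b=\frac23\operatorname{bal}_\mu(Z)\le\frac13$. Then $\mu(Z_-)\le1-b$ and $\mu(Z_+)\ge b$. If no set of the chain has measure in $[b,1-b]$, then some atom has measure above $1-2b\ge b$. Let $i$ belong to it. If $i\in Z$, then $D_i$ lies between the atom and $Z$, and we take $C=D_i$. Otherwise $D_i'$ contains $Z$ and avoids the atom, and we take $C=D_i'$. □

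**Lemma 5.2.** *There is $\Gamma=O(w^2\log n)$ such that, given $w$ and $W\subseteq[n]$ with $|W|\ge2$, one can find in randomized polynomial time a set $C$ with $\varphi(C)<\Gamma\operatorname{bal}_W(C)$.*

*Proof.* We may assume that $n$ is large. Put $\alpha=1/\lceil15\ln(n+1)\rceil$ and $m=(20w/\alpha)^2$. Sample $a_1,\dots,a_m,b_1,\dots,b_m$ independently and uniformly from $W$, and let $\mu$ be their empirical measure. Put
$$\sigma(Z)=|\{i:a_i\in Z\}|-|\{i:b_i\in Z\}| .$$
Since $\sigma([n])=0$, we have $\sigma(Z)\le2m\operatorname{bal}_\mu(Z)$. Let $Z$ minimize the submodular function $\varphi-\alpha\sigma$, and put $j=\varphi(Z)$.

Some prefix $R$ of an optimal ordering contains between a third and a half of $W$. Then $\sigma(R)$ is a sum of $m$ independent symmetric variables in $\{0,\pm1\}$, each of variance at least $4/9$. By the Berry–Esseen theorem, $\sigma(R)\ge\sqrt m/10=2w/\alpha$ with probability at least $1/3$.

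In that case $j-\alpha\sigma(Z)\le w-2w\le-1$. Lemma 5.1 then gives $C\in\mathcal C_j$ with
$$\operatorname{bal}_\mu(C)\ge\frac{j+1}{3\alpha m}.$$

A binomial variable $X$ satisfies $\Pr[X\ge2\mathbb EX+\tau]\le e^{-\tau}$. So a fixed set $A$ satisfies
$$\mu(A)<\frac{2|A\cap W|}{|W|}+\frac{j+1}{6\alpha m}$$
except with probability $(n+1)^{-5(j+1)}$. By a union bound, with probability $1-o(1)$ this holds for every $j$, every member of $\mathcal C_j$, and its complement.

It follows that $\operatorname{bal}_W(C)\ge(j+1)/(12\alpha m)$, so $\Gamma=12\alpha m$ works. A trial succeeds with probability at least $1/4$. Success can be checked, so $n$ trials fail with exponentially small probability. □

*Proof of Theorem 1.5.* Try every value $w\le2n$ and keep the best ordering found. For the correct value, order a set $W$ recursively, starting from $[n]$: take $C$ from Lemma 5.2 and place $W\cap C$ before $W\setminus C$. Both parts are nonempty, because $\operatorname{bal}_W(C)>0$.

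We claim that every prefix of the ordering of $W$ has the form $W\cap Z$ with $\varphi(Z)\le w+\Gamma\ln|W|$. For $|W|=1$, take $Z=\emptyset$ or $Z=[n]$.

Otherwise put $b=\operatorname{bal}_W(C)$. A prefix is $W\cap(C\cap Z')$ or $W\cap(C\cup Z')$, where $Z'$ represents a prefix of one of the two parts. Each part has size at most $(1-b)|W|$. By submodularity and non-negativity, both $C\cap Z'$ and $C\cup Z'$ have value at most
$$\varphi(C)+\varphi(Z')\le\Gamma b+w+\Gamma\ln\big((1-b)|W|\big)\le w+\Gamma\ln|W| .$$
This proves the claim. For $W=[n]$, every prefix $S$ has $f(S)\le\varphi(S)=O(w^2\log^2n)$. □

## Appendices

### A. Sparse Random Codes Appendices

*Proof of Claim 2.1.* Sets with linearly independent indicator vectors have independent uniform column sums. Among any $2^L$ distinct nonempty sets there are $L$ with independent indicators. So for $1\le j<h$,
$$\Pr\big[\exists x:|\mathcal T_j(x)|\ge2^L\big]\le N(m^j/N)^L=O\big(n^{t-L(t-h+1)}\big).$$
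This is $o(1)$ for a large constant $L$. Put $B=2^L$.

Number the block $1,\dots,m$ and fix $x$. Then $|\mathcal T_h(x)|=\sum_aY_a$, where $Y_a$ counts the $(h-1)$-subsets of $[a-1]$ with sum $x+v_a$. Given the earlier columns, $Y_a$ has mean $\binom{a-1}{h-1}/N\le1$, whatever those columns are.

If the earlier columns already contain more than $B$ subsets of size $h-1$ with a common sum, replace $Y_a$ by this mean. By the first paragraph, w.h.p. no replacement occurs for any $x$.

The modified variables lie in $[0,B]$, and their conditional means are constants that sum to $\Delta$. The usual proof of Chernoff's bound therefore applies. Their sum leaves $[\Delta/2,2\Delta]$ with probability $2e^{-\Omega(\Delta/B)}$. Take a union bound over $x$. □

*Proof of Claim 2.2.* Let $J=\lceil4/(h-t)\rceil$. Take disjoint blocks $F_1,\dots,F_J$ of size $m=\lfloor n/J\rfloor$, so that $\Delta=\Theta(n^{h-t})$. W.h.p. all of them satisfy Claim 2.1.

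Grow a random $h$-ary tree of depth $J$. The root has vector $0$. A node at depth $j<J$ with vector $x$ picks a uniform $T\in\mathcal T_h(x)$ in the block $F_{j+1}$. Its children are labeled by the elements $a\in T$ and have vectors $v_a$.

Each internal node gives a dual word of weight at most $q$, supported on $T$ together with its own label (the root has none). These words sum to the sum of the unit vectors of the $h^J$ leaf labels. The test checks the word of a uniform internal node.

We show that the leaves are well spread. Let $\nu_j$ be the distribution of the label of a uniform node at depth $j$, and $\bar\nu_j$ the distribution of its vector. Then $\|\bar\nu_0\|_2=1$. By regularity, $\|\bar\nu_j\|_2\le\sqrt B\|\nu_j\|_2$ for $j\ge1$, and for $b\in F_{j+1}$,
$$\nu_{j+1}(b)\le\frac{2X_b}{h\Delta},\qquad\text{where}\quad X_b=\sum_{\substack{T\subseteq F_{j+1}\\|T|=h,\ b\in T}}\bar\nu_j\big(v(T)\big).$$

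Condition on the first $j$ blocks, assumed regular; they determine $\bar\nu_j$. The sum $X_b$ has $h\Delta N/m$ pairwise independent terms. Each has mean $1/N$ and variance at most $\|\bar\nu_j\|_2^2/N$. By Markov's inequality, with probability at least $1-\Delta^{-1/2}$,
$$\sum_b(X_b-h\Delta/m)^2\le h\Delta^{3/2}\|\bar\nu_j\|_2^2 .$$
Hence $\|\nu_{j+1}\|_2\le2m^{-1/2}+2\Delta^{-1/4}\|\bar\nu_j\|_2$. Since $\Delta^{-J/4}=O(1/n)$, iterating gives $\|\nu_J\|_2=O(n^{-1/2})$ w.h.p.

Let $y$ differ from $u+\mathbf 1$, where $u\in U$, on at most $\eta n$ coordinates. By Cauchy–Schwarz, some leaf falls on one of them with probability at most $h^J\|\nu_J\|_2\sqrt{\eta n}=O(\sqrt\eta)$. This is at most $1/2$ for small $\eta$.

If no leaf does, then $y$ sums to $h^J\equiv1\pmod2$ over the leaves. So it violates the word of one of the fewer than $h^J$ internal nodes. The test thus rejects with probability at least $1/(2h^J)$, which is at least $\eta$ for small $\eta$. □
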